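# Super-Learning of Dynamic Treatment Rules at a Nearly Parametric Rate in the Mean Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $J$ arbitrary dynamic treatment rules, using $n$ observations from a sequentially randomized trial, so as to match the mean outcome of the best of them. When the treatment effect passes continuously through zero, existing oracle inequalities have a remainder of order $(\log J/n)^{1/2}$, or $(\log J/n)^{2/3}$ if some candidate is nearly optimal. We show that both rates can be beaten when one continuous covariate at each time point modifies the treatment effect. If the density-weighted effect is increasing and $\beta$-smooth in that covariate, our ensemble satisfies an oracle inequality with leading constant one and remainder $\{\log(Jn)/n\}^{2\beta/(2\beta+1)}$. No smoothness in the other covariates and no property of the candidates is required, and $\beta$ need not be known. Under a weaker crossing condition the same remainder holds with a leading constant arbitrarily close to one. We prove that the exponent is optimal. We also prove that ordinary stacking, with any loss function, cannot improve on the exponents $1/2$ and $2/3$ under the same conditions.

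**Keywords:** aggregation; causal inference; cross-validation; dynamic treatment; minimax rate; oracle inequality

## 1 Introduction

A dynamic treatment rule uses a patient's history to choose a treatment at each of several time points. Its quality is the mean outcome that would result if the whole population followed it. Some estimators of the best rule fit the blip functions, which are conditional treatment effects, and others search over rules directly. Luedtke and van der Laan [1] proposed combining both kinds by super-learning [2].

Their oracle inequality has a remainder of order $\log J/n$ in the loss used for cross-validation. A small squared error or surrogate risk, however, does not make the ensemble's mean outcome as large as that of the best candidate. When the loss is the mean outcome itself, their inequality uses an assumption that keeps the blip away from zero (A4 in [1]). For a noisy outcome, this excludes an effect that changes sign continuously. They also outline a non-sequential ensemble aimed at the mean outcome of the whole rule, and leave its analysis open.

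In this article we determine the best possible oracle inequality for the mean outcome when the effect changes continuously along one covariate.

### 1.1 State of the art

An effect that crosses zero with nonzero slope satisfies the margin condition with exponent one. Under that condition, Lecué [3] showed that the optimal remainder for aggregating $J$ classifiers is
$$\mathcal R_*^{1/4}(\log J/n)^{1/2}+(\log J/n)^{2/3},$$
where $\mathcal R_*$ is the regret of the best candidate. The corresponding rates for Vapnik–Chervonenkis (VC) classes of treatment rules are $n^{-1/2}$ in general [4–6] and $n^{-2/3}$ if the class contains the optimal rule [4].

For classes that miss the optimal rule, Luedtke and Chambaz [7] obtain $o_P(n^{-1/2})$ at each fixed distribution. Polynomial improvements have been obtained from an option to abstain, a bounded combinatorial diameter or an accurate blip estimator [8], and from an error bound imposed on the class [9].

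Horowitz [10] showed that smoothing the indicator function improves on cube-root convergence for linear rules. Related results cover sparse linear rules [11] and threshold treatment rules [12]. These methods use the parametric form of the rule, so they do not apply to a library of trees, forests and neural networks. Hall and Kang [13] showed that ordinary cross-validation can be too noisy to tune a kernel classifier.

### 1.2 Super-learning in terms of the mean outcome

Our ensemble asks each candidate what it would recommend if one covariate, which we call the marker, took other values. It uses the answers in two ways.

First, it combines two rules by treating the patients with the larger markers among those on whom the rules disagree. We show that the mean outcome is strongly concave under this operation, for any number of time points. Second, it compares two rules after smoothing their difference in the marker. The resulting error is linear in a distance between the rules, and the gain from concavity is quadratic in the same distance.

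The table gives the exponent of $1/n$ in the remainder, ignoring logarithms, under our monotonicity condition.

| | Library contains an optimal rule | Arbitrary library |
|---|---|---|
| Any stacked estimator | at most $2/3$ | at most $1/2$ |
| Proposed ensemble (optimal) | $2\beta/(2\beta+1)$ | $2\beta/(2\beta+1)$ |

Several ingredients have precedents. Smoothing an empirical risk over the covariates is vicinal risk minimization [14]. Our bandwidth choice is a version of Lepski's method in the interval form of [15]. Our combination of rules is related to monotone rearrangement [16] and displacement interpolation [17]. Two-point combinations and quadratic penalties are established devices for aggregation under strongly convex losses [18–20]. The contribution here is to make them work for the mean outcome of arbitrary dynamic rules, and to prove matching lower bounds.

### 1.3 Organization of article

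Section 2 defines the problem and the conditions. Section 3 presents the ensemble and its oracle inequality. Section 4 gives the lower bounds, and Section 5 applies the results to infinite classes of rules. Section 6 discusses limitations. The proofs are in Appendices A–C.

## 2 Formulation of the aggregation problem

### 2.1 Parameter of interest

We observe $n\ge2$ independent copies of $O=(L_1,A_1,\dots,L_T,A_T,Y)\sim P_0$, with covariates $L_t$, binary treatments $A_t$ and an outcome $Y\in[-1,1]$. The randomization probabilities are known and positive. Let $g(O)$ be the product of the probabilities of the treatments received, and put $R=Y/g(O)$. We write $Pf=E_Pf(O)$ and let $P_n$ be the empirical distribution.

Rules may use a user-supplied summary $V_t=(X_t,W_t)$ of $L_t$. The *marker* $X_t$ lies in $[0,1]$, and $W_t$ lies in an arbitrary standard Borel space. A rule $d$ consists of measurable binary functions $d_t$ of $H_t=(V_1,A_1,\dots,A_{t-1},V_t)$. Collect the variables over time in $Z=(X,W,A)$, and define
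$$\pi_d(z)=\prod_{t=1}^T I\{a_t=d_t(h_t)\},\qquad \Psi(d)=E_{P_0}[R\,\pi_d(Z)].$$
Under the usual causal assumptions, $\Psi(d)$ is the mean outcome under $d$.

A rule assigns one treatment sequence to each covariate sequence $(x,w)$. A *stochastic rule* is a rule selected by a random seed that is independent of the patient. For a stochastic rule, $\pi_d$ and $\Psi(d)$ are averaged over the seed.

We are given a library of rules $d^1,\dots,d^J$, and we want a rule whose mean outcome is close to $\max_j\Psi(d^j)$. In cross-validation, the library consists of the fits on a training sample, on which we condition, and $n$ is the size of the validation sample.

Let $\nu$ be the unknown law of $W$. Let $\mu$ be the product of Lebesgue measure on $[0,1]^T$, $\nu$ and counting measure on $\{0,1\}^T$. We assume that $Z$ has a density $p$ with respect to $\mu$, and we set $m(z)=p(z)E_{P_0}[R\mid Z=z]$. Then
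$$\Psi(d)=\int \pi_d\,m\,d\mu .$$
Thus $\Psi(d)$ is also the mean outcome in a *reference experiment*. In that experiment $W\sim\nu$, $X$ is uniform and independent of $W$, the treatments follow $d$, and the outcome is $m(Z)$. We write $E^*$ for its expectations.

A *continuation* $c$ at time $t$ is a rule for the later times that uses only variables recorded after $A_t$. Freezing $(h_t,a_t)$ in any rule gives a continuation. Let $M_t(h_t,a;c)$ be the mean outcome in the reference experiment given history $h_t$, treatment $a$ and continuation $c$. Define
$$q_t(h_t)=\max_c M_t(h_t,1;c)-\max_c M_t(h_t,0;c).$$
This is the blip function of [1] multiplied by the density of the covariate history.

Backward induction shows that the maxima are attained and that $d^0_t=I(q_t>0)$ is an optimal rule. Telescoping, as in [21], expresses the regret of a rule as
$$\mathcal R(d):=\Psi(d^0)-\Psi(d)=\sum_{t=1}^T E^*\big[\,|q_t(H_t)|\,I\{d_t(H_t)\ne d^0_t(H_t)\}\big], \tag{1}$$
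where the treatments in $H_t$ follow $d$.

### 2.2 Conditions

We write $|\Gamma|$ for the Lebesgue measure of a set $\Gamma$. Conditions C3 and C4 involve a constant $\kappa>0$. They are required for every $t$ and every value of the coordinates of $h_t$ other than $x_t$.

**C1** (Boundedness) $|R|\le B$ and $p\le B$.

**C2** (Smoothness) For some $\beta\ge1$ and every $(w,a)$, the partial derivatives of $x\mapsto m(x,w,a)$ of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**C3** (Crossing) $|\{x_t:|q_t(h_t)|\le s\}|\le 2s/\kappa$ for all $s>0$.

**C4** (Monotonicity) For all continuations $c_0$ and $c_1$, the function $M_t(h_t,1;c_1)-M_t(h_t,0;c_0)-\kappa x_t$ is nondecreasing in $x_t$.

Condition C4 implies C3, because $q_t-\kappa x_t$ is then a maximum of minima of nondecreasing functions. Condition C3 allows several crossings, in directions that vary with the history. Condition C2 concerns $m$, so the blips at earlier times, which involve maxima, may be less smooth. None of the conditions requires continuity in $w$.

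**Example 1**—One time point. Suppose that $X$ is a percentile score within strata of $W$, so that it is conditionally uniform. Then $q_1$ is the conditional average treatment effect. Condition C4 says that this effect increases with the score at rate at least $\kappa$. Its level, and the point where it changes sign, may depend on $W$ in any way. □

**Example 2**—Several time points. The following is sufficient for C4. Whenever $a$ and $a'$ first differ at time $t$, with $a_t=1$, the difference $m(x,w,a)-m(x,w,a')$ has slope at least $\kappa$ in $x_t$. This holds for
$$m(x,w,a)=u(x,w)+\sum_t a_t\,b_t(x_t,w_1,\dots,w_t,a_1,\dots,a_{t-1})$$
if each $b_t$ has slope at least $\kappa$ in $x_t$. It persists, with constant $\kappa/2$, after adding any function of $(x,w,a)$ whose slopes in the markers are at most $\kappa/4$ in absolute value. Later covariates may therefore respond to earlier markers and treatments. □

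## 3 A non-sequential super-learner

### 3.1 Combining two rules

The *midpoint* $d\oplus d'$ of two rules follows both for as long as they agree. Suppose that they first disagree at time $t$. Hold the other coordinates of $h_t$ fixed, and let $\Gamma$ be the set of marker values at which $d_t$ and $d'_t$ differ. If $|\Gamma|=0$, follow $d$. Otherwise proceed as follows.

1. Split $\Gamma$ into a lower part $\Gamma^-$ and an upper part $\Gamma^+$ of equal measure. Give the treatment $a=I(x_t\in\Gamma^+)$.
2. With probability $1/2$ set $\tilde x=x_t$. Otherwise draw $\tilde x$ uniformly from the part of $\Gamma$ that does not contain $x_t$.
3. Exactly one of the two rules gives treatment $a$ at marker value $\tilde x$. Let $c_a(\tilde x)$ be its continuation from that history, and follow $c_a(\tilde x)$ after time $t$.

Note that $d\oplus d=d$. The midpoint is deterministic if $T=1$, and is in general stochastic. The midpoint of $I\{x>\theta(w)\}$ and $I\{x>\theta'(w)\}$, for thresholds in $[0,1]$, has threshold $(\theta+\theta')/2$.

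We next define a distance between possibly stochastic rules. Let $\ell_n=\lceil(\log_2n)/3\rceil$. Let $\Pi_\ell$ average a function of $x$ over each dyadic cube of side $2^{-\ell}$ in $[0,1]^T$. Put
$$F_{d,e}(x,w)=\tfrac12\sum_a|\pi_d-\pi_e|(x,w,a),\qquad
\omega_{d,e}(w)=\max_{0\le\ell\le\ell_n}2^{-\ell}\int(\Pi_\ell F_{d,e})^2(x,w)\,dx .$$
Both functions take values in $[0,1]$. Define $\rho(d,e)=(P_0\,\omega_{d,e})^{1/2}$ and $\rho_n(d,e)=(P_n\,\omega_{d,e})^{1/2}$.

**Lemma 1**—*The function $\rho$ satisfies the triangle inequality, and $\int|\pi_d-\pi_e|\,d\mu\le2\rho(d,e)$. For deterministic rules $d$ and $d'$:*

*(i) $\rho(d,d\oplus d')\le\rho(d,d')$.*

*(ii) Under C3, $\mathcal R(d)\ge \kappa\,\rho(d,d^0)^2/(4T)$.*

*(iii) Under C4,*
$$\Psi(d\oplus d')\ \ge\ \frac{\Psi(d)+\Psi(d')}2+\frac{\kappa}{8T}\,\rho(d,d')^2 .$$

Part (iii) holds however poor the two rules are. In contrast, choosing between them by a coin toss gives only the average of their mean outcomes.

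### 3.2 Comparing two rules

Fix an integer $r\ge1$ and a level $\alpha\in(0,1)$. Let $S_\ell$ be the $L^2(dx)$ projection onto functions that are polynomials of degree less than $r$ in each coordinate on each dyadic cube of side $2^{-\ell}$. Let $S_\infty$ be the identity. Put
$$\Lambda=Br^{2T},\qquad \varepsilon^2=\frac{\log\{4J^3(\ell_n+3)/\alpha\}}n .$$
For a pair $(d,e)$ and $\ell\in\{0,\dots,\ell_n,\infty\}$, define
$$f_\ell(O)=R\,\{S_\ell(\pi_d-\pi_e)\}(Z),\qquad s_\ell=2\varepsilon(P_nf_\ell^2)^{1/2}+4\Lambda\varepsilon^2 .$$
Start from the number $0$. Project it successively onto the intervals $[P_nf_\ell-s_\ell,\;P_nf_\ell+s_\ell]$, in the order $\ell=0,\dots,\ell_n,\infty$. The result $\Delta_n(d,e)$ estimates $\Delta(d,e)=\Psi(d)-\Psi(e)$.

Let $\mathcal E=\{d^j\oplus d^k:1\le j,k\le J\}$, which contains the library.

**Lemma 2**—*Suppose C1 and C2 hold with $\beta\le r$, and that $\varepsilon\le1$. Put $\delta=\varepsilon^{2\beta/(2\beta+1)}$. With probability at least $1-\alpha$, for all $d$ in the library and all $e\in\mathcal E$,*
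$$|\Delta_n(d,e)-\Delta(d,e)|\le C\delta\{\rho(d,e)+\delta\},\qquad|\rho_n(d,e)-\rho(d,e)|\le2\varepsilon,$$
*where $C$ depends only on $(T,B,L,\beta,r)$. Without C2, the same holds with $\beta=1$.*

### 3.3 Oracle inequality

**Algorithm 1.** Midpoint super-learner with penalty $\eta\in(0,1]$.

1. Form the set $\mathcal E$ of midpoints.
2. Compute $\Delta_n(d^j,e)$ and $\rho_n(d^j,e)$ for all $j$ and all $e\in\mathcal E$.
3. Return
$$d_n\in\arg\min_{e\in\mathcal E}\ \max_{1\le j\le J}\big\{\Delta_n(d^j,e)+\eta\,\rho_n(d^j,e)^2\big\}.$$

**Theorem 1**—*Suppose C1 and C2 hold with $\beta\le r$, and let $\eta\le\kappa/(96T)$. There is a constant $C$, depending only on $(T,B,L,\beta,r)$, such that for every library the following hold with probability at least $1-\alpha$.*

*(i) Under C4,*
$$\Psi(d_n)\ \ge\ \max_j\Psi(d^j)-\frac C\eta\,\varepsilon^{4\beta/(2\beta+1)} .$$

*(ii) Under C3,*
$$\mathcal R(d_n)\ \le\ \Big(1+\frac{48T\eta}\kappa\Big)\min_j\mathcal R(d^j)+\frac C\eta\,\varepsilon^{4\beta/(2\beta+1)} .$$

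*Part (ii) also holds if Algorithm 1 minimizes over the library instead of $\mathcal E$. Without C2, both parts hold with $\beta=1$.*

Taking $\alpha=1/n$ in part (i), and using $|\Psi|\le1$, gives
$$E\,\Psi(d_n)\ \ge\ \max_j\Psi(d^j)-\frac C\eta\Big\{\frac{\log(Jn)}n\Big\}^{2\beta/(2\beta+1)} . \tag{2}$$
Part (ii) has an analogous form in expectation. If the seed of $d_n$ is drawn once for all patients, the resulting deterministic rule also satisfies (2). Applying (2) in each fold and averaging gives a cross-validated oracle inequality.

The algorithm uses neither $\beta$ nor $L$, and the bound does not involve the dimension of $W$. By letting $\eta$ decrease slowly in part (ii), one obtains a regret of at most $1+o(1)$ times that of the oracle whenever the oracle's regret is of larger order than $\varepsilon^{4\beta/(2\beta+1)}$.

## 4 Lower bounds

One time point suffices for the lower bounds. We call an estimator *stacked* if it returns a rule of the form
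$$v\mapsto G\big(v,d^1(v),\dots,d^J(v)\big),$$
where $G$ is chosen from the data $\{O_i,d^1(V_i),\dots,d^J(V_i)\}_{i\le n}$ in any way. The function $G$ may take values in $[0,1]$, which are read as treatment probabilities.

For candidates with latent functions $2d^j-1$, this class includes every single time point super-learner in [1]. It does so whether the weights are chosen by a blip loss, a classification loss or a targeted estimate of the mean outcome.

Let $\mathcal M$ consist of the distributions with $T=1$, $W\in[0,1]$ and $g=1/2$ that satisfy C1, C2 and C4 with $B=2$, $L=1$ and $\kappa=1/4$.

**Theorem 2**—*Let $\beta\ge1$ and $2\le J\le2^n$. There is a constant $c>0$, depending only on $\beta$, with the following properties.*

*(i) For every estimator there are $P_0\in\mathcal M$ and a library of $J$ rules, one of them optimal, such that*
$$E\,\mathcal R(d_n)\ge c\,(\log J/n)^{2\beta/(2\beta+1)}.$$

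*(ii) For every stacked estimator, (i) holds with the exponent $2/3$.*

*(iii) For every stacked estimator there are $P_0\in\mathcal M$ and a library of $J$ rules such that*
$$\max_j\Psi(d^j)-E\,\Psi(d_n)\ge c\,(\log J/n)^{1/2}.$$

*(iv) If C4 is replaced by C3 in the definition of $\mathcal M$, then (iii) holds for every estimator.*

Part (i) shows that (2) is optimal up to a constant when $J$ grows at least polynomially in $n$. For smaller $J$ it is optimal up to a logarithmic factor. Parts (ii) and (iii) show that no choice of loss function or meta-learner gives stacking this guarantee when $\beta>1$. The blips used to prove them are linear in the marker. Part (iv) shows that the leading constant in Theorem 1(ii) cannot be replaced by one.

## 5 Infinite classes of rules

**Corollary 1**—*Suppose C1, C2 and C4 hold. Let $\mathcal D$ be a class of rules whose components $d_t$ lie in classes of VC dimension at most $v\ge1$, subject to the usual measurability conditions. There is an estimator based on $2n$ observations such that*
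$$\sup_{d\in\mathcal D}\Psi(d)-E\,\Psi(d_n)\le C\Big(\frac{v\log n}n\Big)^{2\beta/(2\beta+1)},$$
*where $C$ depends only on $(T,B,L,\beta,\kappa)$.*

The class need not contain a good rule, and its best rule need not be unique. The estimator is the midpoint of two members of $\mathcal D$, so it may lie outside $\mathcal D$.

**Example 3**—Convex combinations. At each time point, threshold a convex combination of $J$ fitted latent functions, as in [1]. Then $v\le J$. Corollary 1 competes in mean outcome with the best weights, chosen jointly over all time points and over the entire simplex. This is the target of Appendix D of [1]. □

The next result uses the assumptions of the blip and classification frameworks together.

**Corollary 2**—*Let $T=1$, $g=1/2$ and $W\in[0,1]^k$. Fix $B\ge2$, $L\ge1$, $\kappa\le1/4$ and $\gamma>0$. Consider the distributions satisfying C1–C3 for which $d^0=I\{x>\theta(w)\}$, where $\theta:[0,1]^k\to[1/4,3/4]$ lies in the unit ball of the Hölder space of order $\gamma$. The minimax expected regret over these distributions is of exact order*
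$$n^{-2/(2+1/\beta+k/\gamma)} .$$

The rate based on boundary smoothness alone is $n^{-2/(3+k/\gamma)}$ [22]. The plug-in rate for a blip that is $\beta$-smooth in all $k+1$ covariates is $n^{-2/(2+1/\beta+k/\beta)}$ [23]. When $1<\beta<\gamma$, the rate in Corollary 2 is polynomially faster than both.

## 6 Discussion

One monotone effect modifier per time point makes the mean outcome behave like a strongly convex loss, provided that rules are combined and compared along that modifier. The optimal remainder then approaches $1/n$ as the smoothness grows. Reaching it requires evaluating the candidates at covariate values other than the patient's own.

Our results assume known randomization probabilities and no censoring. The conditions concern the effect weighted by the covariate density, so C4 is most natural for markers on a percentile scale. The constants grow exponentially with $T$. We have treated the integrals over the markers as exact, and we have not studied the method numerically. As in [1], the oracle uses the candidates fitted on the training sample. A double robust version for observational data remains to be developed.

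## Appendix

Throughout, $C$ denotes a constant whose value may change from line to line.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

We have $F_{d,e}\le F_{d,d'}+F_{d',e}$, and $\Pi_\ell$ is linear and preserves order. Two applications of Minkowski's inequality give the triangle inequality for $\rho$. The term $\ell=0$ gives $\int F_{d,e}\,dx\le\omega_{d,e}^{1/2}$. Hence $\int|\pi_d-\pi_e|\,d\mu\le2\rho(d,e)$ by Jensen's inequality.

For deterministic rules, $F_{d,d'}$ is the indicator that their treatment sequences differ. Where it vanishes, the midpoint assigns the common sequence. Thus $F_{d,d\oplus d'}\le F_{d,d'}$, which proves (i).

Write $F_{d,d'}=\sum_tF_t$, where $F_t$ indicates that the first difference occurs at time $t$. Define
$$D(d,d')^2=\sum_tE^*\Big[\Big(\int F_t\,dx_t\Big)^2\Big].$$
Given $(x_1,\dots,x_{t-1},w_1,\dots,w_t)$, the inner integral is $|\Gamma|$ if the rules have agreed before time $t$. Otherwise it is zero.

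The operator $\Pi_\ell$ averages in $x_t$ and then in the other coordinates, and the second step is an $L^2$ contraction. If $u\ge0$ is a function of one variable and $\bar u$ is its average over intervals of length $2^{-\ell}$, then
$$\int\bar u^2\le(\sup\bar u)\int u\le2^\ell\Big(\int u\Big)^2.$$
It follows that $2^{-\ell}\int(\Pi_\ell F_t)^2dx\le\int(\int F_t\,dx_t)^2dx_{-t}$, where $x_{-t}$ denotes the other markers. The Cauchy–Schwarz inequality for the sum over $t$ now gives
$$\rho(d,d')^2\le T\,D(d,d')^2. \tag{3}$$

For (ii), take $d'=d^0$ and keep only the first disagreement in (1). By C3,
$$\int_\Gamma|q_t|\,dx_t\ge\int_0^\infty\big(|\Gamma|-2s/\kappa\big)_+\,ds=\kappa|\Gamma|^2/4 .$$
Hence $\mathcal R(d)\ge\kappa D(d,d^0)^2/4$, and (3) applies.

For (iii), evaluate $\Psi(d\oplus d')-\{\Psi(d)+\Psi(d')\}/2$ in the reference experiment, and split it according to the time of first disagreement. Covariate sequences with no disagreement contribute zero.

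Fix $t$, and condition on $(x_1,\dots,x_{t-1},w_1,\dots,w_t)$ for which the rules have so far agreed and $|\Gamma|>0$. Then $x_t$ is uniform, and the law of the later covariates does not depend on it. Write $M(x,a;c)$ for $M_t$ at marker value $x$. The average of the two rules contributes
$$\frac12\int_\Gamma\big\{M(x,1;c_1(x))+M(x,0;c_0(x))\big\}\,dx .$$
The midpoint contributes
$$\frac12\int_{\Gamma^+}M(x,1;c_1(x))\,dx+\frac12\int_{\Gamma^-}M(y,0;c_0(y))\,dy
+\frac1{|\Gamma|}\int_{\Gamma^+}\!\int_{\Gamma^-}\big\{M(x,1;c_1(y))+M(y,0;c_0(x))\big\}\,dy\,dx .$$
Since $|\Gamma^\pm|=|\Gamma|/2$, the second expression minus the first equals
$$\frac1{|\Gamma|}\int_{\Gamma^+}\!\int_{\Gamma^-}\Big[\big\{M(x,1;c_1(y))-M(x,0;c_0(x))\big\}-\big\{M(y,1;c_1(y))-M(y,0;c_0(x))\big\}\Big]dy\,dx .$$
Both braces use the same pair of continuations, and $x>y$. By C4, the integrand is at least $\kappa(x-y)$.

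Let $\theta$ be a point separating $\Gamma^-$ from $\Gamma^+$. Each of $\int_{\Gamma^+}(x-\theta)\,dx$ and $\int_{\Gamma^-}(\theta-y)\,dy$ is at least $|\Gamma|^2/8$. The last display is therefore at least $\kappa|\Gamma|^2/8$. Taking expectations and summing over $t$ gives a gain of at least $\kappa D(d,d')^2/8$. Now (3) proves (iii). □

### A.2 Proof of Lemma 2

*Concentration.* Bernstein's inequality [24, Theorem 2.10] states that if $|f-P_0f|\le b$, then with probability at least $1-2e^{-n\varepsilon^2}$,
$$|(P_n-P_0)f|\le\varepsilon(2P_0f^2)^{1/2}+b\varepsilon^2/3.$$
Let $|f|\le\Lambda$, and put $\sigma^2=P_0f^2$ and $\sigma_n^2=P_nf^2$. Applied to $f^2$, the inequality gives $|\sigma_n^2-\sigma^2|\le\sqrt2\,\Lambda\varepsilon\sigma+\Lambda^2\varepsilon^2/3$. This implies $|\sigma_n-\sigma|\le2\Lambda\varepsilon$. Applied also to $f$, it then gives
$$|(P_n-P_0)f|\le2\varepsilon\sigma_n+4\Lambda\varepsilon^2\le2\varepsilon\sigma+8\Lambda\varepsilon^2. \tag{4}$$

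On an interval of length $h$, the Legendre expansion bounds the kernel of the projection onto polynomials of degree less than $r$ by $h^{-1}\sum_{i<r}(2i+1)=r^2/h$. Hence
$$|S_\ell u|\le r^{2T}\,\Pi_\ell|u| \tag{5}$$
for finite $\ell$. In particular, $|f_\ell|\le\Lambda$.

There are at most $J^3$ pairs $(d,e)$. For each pair, apply the preceding bounds to the $\ell_n+2$ functions $f_\ell$. Apply them also to $\omega_{d,e}^{1/2}$, with $1$ in place of $\Lambda$. By the choice of $\varepsilon$, all of them hold with probability at least $1-\alpha$. We work on this event, on which $|\rho_n-\rho|\le2\varepsilon$.

*Bias and variance.* Fix a pair and put $\varphi=\pi_d-\pi_e$. On each dyadic cube, $m(\cdot,w,a)$ is within $C2^{-\ell\beta}$ of a Taylor polynomial that $S_\ell$ preserves. By (5), $|S_\ell m-m|\le C2^{-\ell\beta}$. Since $S_\ell$ is self-adjoint, Lemma 1 gives
$$|P_0f_\ell-\Delta|=\Big|\int\varphi\,(S_\ell m-m)\,d\mu\Big|\le C2^{-\ell\beta}\rho=:b_\ell .$$
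Also $P_0f_\infty=\Delta$. By C1 and (5),
$$P_0f_\ell^2\le B^3r^{4T}\int\!\!\int\Big(\sum_a\Pi_\ell|\varphi|\Big)^2dx\,d\nu\le4B^3r^{4T}\,2^\ell\rho^2 .$$
So (4) gives $s_\ell\le C(2^{\ell/2}\varepsilon\rho+\varepsilon^2)$.

*Successive projections.* Fix $\ell\le\ell_n$, and let $U$ be the interval with center $\Delta$ and radius $2s_\ell+b_\ell$. By (4), each interval in the construction of $\Delta_n$ contains the corresponding mean $P_0f_{\ell'}$. The interval at level $\ell$ is therefore contained in $U$, and every later interval meets $U$. Projecting a point of $U$ onto an interval that meets $U$ gives a point of $U$. Hence
$$|\Delta_n-\Delta|\le2s_\ell+b_\ell\le C\{(2^{\ell/2}\varepsilon+2^{-\ell\beta})\rho+\varepsilon^2\}.$$
Take $\ell=\lceil\log_2\varepsilon^{-2/(2\beta+1)}\rceil$. This lies in $\{0,\dots,\ell_n\}$ because $1/n\le\varepsilon^2\le1$ and $\beta\ge1$. Then $2^{\ell/2}\varepsilon\le\sqrt2\,\delta$, $2^{-\ell\beta}\le\delta$ and $\varepsilon\le\delta$. This proves the bound.

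Without C2, use only the last interval. Since $P_0f_\infty^2\le B^3\int|\varphi|\,d\mu\le2B^3\rho$, we get
$$|\Delta_n-\Delta|\le2s_\infty\le C(\varepsilon\rho^{1/2}+\varepsilon^2).$$
With $\delta=\varepsilon^{2/3}$, we have $\varepsilon\rho^{1/2}=\delta(\delta\rho)^{1/2}\le\delta(\rho+\delta)$, which completes the proof. □

### A.3 Proof of Theorem 1

If $\varepsilon>1$, the claims are trivial. Otherwise, work on the event of Lemma 2. There,
$$\rho^2/2-4\varepsilon^2\le\rho_n^2\le2\rho^2+8\varepsilon^2.$$
Also $C\delta\rho\le\eta\rho^2/2+C^2\delta^2/(2\eta)$. Hence, for a suitable $\tau=C\delta^2/\eta$ and all pairs,
$$\Delta-\tau\ \le\ \Delta_n+\eta\rho_n^2\ \le\ \Delta+3\eta\rho^2+\tau .$$
Because $d_n$ minimizes the criterion, every $e$ in the search set satisfies
$$\max_j\Psi(d^j)-\Psi(d_n)\le\max_j\big\{\Psi(d^j)-\Psi(e)+3\eta\,\rho(d^j,e)^2\big\}+2\tau. \tag{6}$$
Let $d^*$ be a best candidate. Put $G_j=\Psi(d^*)-\Psi(d^j)\ge0$ and $\rho_j=\rho(d^j,d^*)$.

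For (i), let $k$ maximize $6\eta\rho_j^2-G_j$ over $j$, and take $e=d^*\oplus d^k$. Lemma 1 gives
$$\rho(d^j,e)\le\rho_j+\rho_k,\qquad \Psi(e)\ge\Psi(d^*)-\frac{G_k}2+\frac{\kappa\rho_k^2}{8T}.$$
Each term of the maximum on the right of (6) is therefore at most
$$(6\eta\rho_j^2-G_j)+\frac{G_k}2+\Big(6\eta-\frac\kappa{8T}\Big)\rho_k^2
\ \le\ -\frac{G_k}2+\Big(12\eta-\frac\kappa{8T}\Big)\rho_k^2\ \le\ 0 .$$

For (ii), take $e=d^*$ and put $\lambda=48T\eta/\kappa\le1/2$. The triangle inequality and Lemma 1(ii) give
$$3\eta\rho_j^2\le\frac\lambda2\{\mathcal R(d^j)+\mathcal R(d^*)\}=\lambda\mathcal R(d^*)+\frac\lambda2G_j .$$
The maximum on the right of (6) is then at most $\lambda\mathcal R(d^*)$. Adding $\mathcal R(d^*)$ to both sides finishes the proof. □

## B Proof of Theorem 2

### B.1 Common setup

Let $X$ and $W$ be independent and uniform, and let $A$ be a fair coin. Let $Y\in\{-1,1\}$ have conditional mean $A\,b(X,W)$, where $|b|\le1/2$. Then $m=ab$, $q_1=b$ and $\Psi(d)=E[d\,b]$, and C1 holds with $B=2$.

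For two laws on $\{-1,1\}$ with means $u$ and $u'$, the Kullback–Leibler divergence is at most $(u-u')^2/(1-u'^2)$. The divergence between single observations with blips $b$ and $b'$ is therefore at most $E(b-b')^2$.

Divide the range of $W$ into $K=\lfloor\log_2J\rfloor\le n$ blocks of equal probability. Distributions will be indexed by $\sigma\in\{-1,1\}^K$ and candidates by $\tau\in\{-1,1\}^K$. Candidates are repeated if necessary to make a library of size $J$.

We use the following form of Assouad's lemma [25]. Suppose that the loss of an output $G$ under $\sigma$ is $\sum_i\lambda_i(\sigma_i,G)$, where
$$\lambda_i\ge0,\qquad\lambda_i(1,G)+\lambda_i(-1,G)\ge\lambda/K. \tag{7}$$
Suppose also that changing one coordinate of $\sigma$ changes the law of the sample by a divergence of at most $1/2$. Then the expected loss, averaged over $\sigma$, is at least $\lambda/4$. Indeed, Pinsker's inequality bounds the total variation distance by $1/2$, so each coordinate contributes at least $\lambda/(4K)$. Below, $\lambda_i$ is always the part of the loss incurred in block $i$.

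### B.2 Part (i)

Let $\psi_i$ be supported on block $i$, with $0\le\psi_i\le1$ and $E\psi_i^2\ge c_0/K$. For this part we take the indicators of the blocks, so that $c_0=1$. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Put $h=(K/n)^{1/(2\beta+1)}$ and $\xi=c_1h^\beta$, and define
$$b_\sigma(x,w)=\frac12\Big\{x-\frac12-\xi\,\chi\Big(\frac{x-1/2}h\Big)\sum_i\sigma_i\psi_i(w)\Big\}.$$
Choose $c_1\le1/4$ small enough, depending only on $\beta$. Then $b_\sigma$ satisfies C2 with $L=1$ and has slope at least $1/4$ in $x$. Since $\xi\le h/4$, its optimal rule is $I\{x>1/2+\xi\sum_i\sigma_i\psi_i(w)\}$. Let these $2^K$ rules form the library.

Neighboring values of $\sigma$ give a divergence of at most $n\xi^2h/K=c_1^2$. Where $|x-1/2|<\xi\psi_i(w)$, the two blips have opposite signs. The smaller of their absolute values is $\{\xi\psi_i(w)-|x-1/2|\}/2$. Integration shows that the regret satisfies (7) with $\lambda=c_0\xi^2/2$. Some $\sigma$ therefore has
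$$E\,\mathcal R(d_n)\ge\frac{c_0c_1^2}8\,(K/n)^{2\beta/(2\beta+1)} . \tag{8}$$
Since $K\ge(\log J)/2$, this proves (i).

### B.3 Parts (ii)–(iv)

Divide each block into $N$ strata of equal probability. Given $\sigma$, assign an independent random *type* to each stratum. The type determines the blip and the candidates in that stratum. Every realization of the types will give a distribution in the stated model and a library. It therefore suffices to bound the average of $\Psi(d^\sigma)-\Psi(d_n)$ over $\sigma$, the types and the sample.

This average is $E[(d^\sigma-d_n)(V_0)\,b(V_0)]$, where $V_0$ belongs to an additional patient. Compare it with the same quantity in a *fresh-type experiment*, in which each of the $n+1$ patients receives an independent type. The two experiments can be coupled to coincide unless two patients share a stratum. For a stacked estimator, the two expectations thus differ by at most $(n+1)^2/N$. Since $N$ can be arbitrarily large, it suffices to prove the bounds in the fresh-type experiment.

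*Part (ii).* Let $\xi=\{K/(8n)\}^{1/3}\le1/2$. The type is a fair sign $\zeta$. In block $i$, set
$$b=\tfrac12\big(x-\tfrac12-\sigma_i\zeta\xi\big),\qquad d^\tau=I\big\{x>\tfrac12+\tau_i\zeta\xi\big\}.$$
The rule $d^\sigma$ is optimal for every realization of the types.

If $|x-1/2|>\xi$, the candidates' outputs do not depend on $\zeta$. Averaging over $\zeta$ then leaves the blip $(x-1/2)/2$. Since $Y$ is binary, the law of such an observation does not depend on $\sigma$.

The remaining part of block $i$ has probability $2\xi/K$. There, changing $\sigma_i$ changes the blip by $\xi$. Neighboring laws of the stacked data thus have divergence at most $2n\xi^3/K=1/4$. As in part (i), (7) holds with $\lambda=\xi^2/2$. The average regret is at least $\xi^2/8$, which proves (ii).

*Part (iii).* Let $\xi=\frac14(K/n)^{1/2}$. In block $i$, the type has three independent components: $\theta$ uniform on $\{0,1\}$, $u$ uniform on $[0,1]$, and a sign $\zeta$ with mean $\sigma_i\xi$. Set
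$$b=\tfrac12(x-\theta),\qquad
d^\tau=\begin{cases}I(x>\theta)&\text{if }\tau_i=\zeta,\\ I(x>u)&\text{otherwise.}\end{cases}$$
In block $i$, the candidates' outputs reduce to a pair $(y_+,y_-)$, corresponding to $\tau_i=\pm1$. Fix $w$ in that block and $x\in(0,1)$.

The pair $(1,1)$ forces $\theta=0$ and $b>0$. The pair $(0,0)$ forces $\theta=1$ and $b<0$. In both cases $d^\sigma$ gives the optimal treatment.

The pair $(1,0)$ occurs when $\zeta=1$, $\theta=0$ and $u\ge x$, or when $\zeta=-1$, $\theta=1$ and $u<x$. Hence
$$E\big[b\,I\{(y_+,y_-)=(1,0)\}\mid x,w\big]
=\frac{1+\sigma_i\xi}4(1-x)\frac x2-\frac{1-\sigma_i\xi}4\,x\,\frac{1-x}2
=\frac{\sigma_i\xi\,x(1-x)}4 .$$
The pair $(0,1)$ gives the negative of this expression. So $d^\sigma$ is a best function of $(x,w,y_+,y_-)$. The loss $E[(d^\sigma-G)b]$ therefore satisfies (7) with
$$\lambda=2\int_0^1\frac{\xi\,x(1-x)}4\,dx=\frac\xi{12}.$$
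Even if the sampled patients' types are revealed, neighboring laws differ only through $\zeta$. Their divergence is at most $(n/K)\,4\xi^2/(1-\xi^2)<1/2$. The average loss is at least $\xi/48$, which proves (iii).

*Part (iv).* Take $\xi$ and $\zeta$ as in part (iii). In block $i$, set
$$b=\tfrac12\zeta\big(x-\tfrac12\big),\qquad d^\tau=I\big\{\tau_i\big(x-\tfrac12\big)>0\big\}.$$
Conditions C2 and C3 hold for every realization of the types. The library does not depend on the types, so for this library every estimator can be regarded as stacked.

In the fresh-type experiment, the blip is $\sigma_i\xi(x-1/2)/2$, for which $d^\sigma$ is optimal. Neighboring laws have divergence at most $n\xi^2/(12K)<1/2$, and (7) holds with $\lambda=\xi/8$. This proves (iv). □

## C Proofs for Section 5

In both proofs we use Algorithm 1 with $r=\lceil\beta\rceil$, $\alpha=1/n$ and $\eta=\min\{1,\kappa/(96T)\}$.

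### C.1 Proof of Corollary 1

We may assume that $v\log n\le n$. Use the first $n$ observations to form a library containing one rule for each distinct vector $(\pi_d(Z_i))_{i\le n}$ with $d\in\mathcal D$. Sauer's lemma gives $J\le(n+1)^{Tv}$.

We use the following bound [26]. Suppose a class of sets induces at most $N$ subsets on any $2n$ points, and let $u\ge8/n$. Then the probability that some member of mass greater than $u$ contains none of $n$ sample points is at most $2N2^{-un/2}$.

The sets $\{\pi_d\ne\pi_{d'}\}$, for $d,d'\in\mathcal D$, have $N\le(2n+1)^{2Tv}$. Hence, with probability at least $1-1/n$, every $d\in\mathcal D$ and its representative $d^j$ satisfy
$$|\Psi(d)-\Psi(d^j)|\le B\,P_0(\pi_d\ne\pi_{d^j})\le Cv\log n/n .$$
Applying (2) to the other $n$ observations gives the result. □

### C.2 Proof of Corollary 2

Put $u=n^{-1/(2+1/\beta+k/\gamma)}$. The Hölder ball has a $u$-net in the supremum norm whose size $J$ satisfies $\log J\le Cu^{-k/\gamma}$ [27, Theorem 2.7.1]. Use the corresponding threshold rules as the library.

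By C1 and C2, $q_1(\cdot,w)$ is bounded and has a bounded Hölder seminorm of order $\beta\ge1$. It is therefore Lipschitz with a uniform constant. By continuity it vanishes at $\theta(w)$, so some candidate has regret at most $Cu^2$. Theorem 1(ii) gives
$$E\,\mathcal R(d_n)\le Cu^2+C\big(u^{-k/\gamma}/n\big)^{2\beta/(2\beta+1)}\le Cu^2 .$$

For the lower bound, put $N=\lfloor n^{1/\{k+\gamma(2+1/\beta)\}}\rfloor$. Repeat Section B.2 with the $K=N^k$ cubes of side $1/N$ as blocks. Take the $\psi_i$ to be rescaled copies of one smooth bump supported in the interior of the unit cube, so that $c_0$ is a positive constant.

The choice of $N$ gives $\xi\le c_1N^{-\gamma}$. For small $c_1$, every boundary $1/2+\xi\sum_i\sigma_i\psi_i$ therefore lies in the Hölder ball and takes values in $[1/4,3/4]$. The right side of (8) is of order $u^2$. □
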